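\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{nb}[theorem]{Note}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\fR}{\mathfrak R}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Freon}{\texttt{Freon}}

\title{Chebyshev is Enough:\\ A Short Proof of Optimality and Convergence for Freon's Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \Freon{} optimizer computes $(GG^\top)^{-a/b}G$ by composing rational functions. Shumaylov et al.\ state that greedily chosen factors give an optimal composition, whose error decays doubly exponentially. We give a short, self-contained proof. First, existence and optimality follow from compactness and rescaling, without deficiency indices, Hankel determinants or equioscillation. Second, one application of Cauchy--Schwarz shows that a rational step does at least as well as a Chebyshev polynomial, which replaces the hypergeometric theory of Pad\'e iterations. The resulting rate holds for every rational exponent. It is faster than the stated rate for $|a/b|\le1$, a range that contains the whole \Freon{} family. Third, an example shows that the stated rate cannot hold for all exponents, so its base has to be corrected for large $a/b$.
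\end{abstract}

\section{Introduction}

Spectral optimizers replace a gradient matrix $G$ by a matrix with the same singular vectors and different singular values. An SVD is too expensive for this purpose, so the update is computed by a few polynomial or rational steps. For the polar factor, the best steps are known in both the rational case \citep{nf} and the polynomial case \citep{amsel}. For the updates $(GG^\top)^{-a/b}G$ of \Freon{}, the corresponding result is Theorem~2.7 of \citet{source}, which is the subject of this paper.

The argument given there is long and depends on several outside results. Existence of a best step goes through a deficiency index, Hankel determinants and the structure of the Pad\'e table. Optimality uses a characterization of generalized rational approximants and a count of their critical points. The rate uses a closure lemma for compositions and a Pad\'e inequality, which is asserted as an extension of the case $b=2$ due to \citet{kl}. We show that none of these ingredients is needed.

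\begin{enumerate}[leftmargin=*]
\item \textbf{Optimality from rescaling.} The image of any competing composition contains a multiple of the greedy interval. This is the comparison of \citet[Theorem~3.1]{amsel}, arranged so that it uses nothing about the shape of a best approximant (Appendix~\ref{app:opt}).

\item \textbf{The rate from one inequality.} For every polynomial $\omega$ of the appropriate degree with positive roots and $\omega(0)=1$, some step $S$ satisfies $|1-S(x)^b|\le|\omega(x^b)|$ wherever the right side is less than $1$ (Lemma~\ref{lem:key}). We take $\omega$ to be a Chebyshev polynomial.

\item \textbf{The correct starting interval.} The scalar iteration starts at $\sigma^{2a/b}$, where $\sigma\in[l,1]$ is a singular value, whereas the original argument estimates it on $[l,1]$. This leaves out exponents $a/b>1/2$, the ones that invert the spectrum. Our rate recovers the stated bound up to $a/b=1$. At $a/b=5/2$ that bound is false (Proposition~\ref{prop:false}).
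\end{enumerate}

\section{Background and Methods}

Fix integers $a$, $b\ge1$ and $n\ge d\ge0$, and put $m=n+d+1$. The hypothesis $(n+1)/(d+1)\in\N$ of \citet{source} implies $n\ge d$. The steps are taken from
\[
\fR=\Big\{x\mapsto x\,\frac{P(x^b)}{Q(x^b)}:\ P,Q\in\R[y],\ \deg P\le n,\ \deg Q\le d,\ Q\neq0\Big\}.
\]
A step is \emph{admissible} on an interval if $Q(x^b)$ has no zero there, so that the denominator can be taken positive. This gives their class $\fR_{n,d}(b/2,b/2)$. A composition $S_T\circ\dots\circ S_1$ is admissible on $I$ if each factor is admissible on the image of $I$ under the preceding factors. The \emph{error} of a function $F$ on $I$ is $\max_I|1-F|$. Proofs omitted from this section are in Appendix~\ref{app:proofs}.

\subsection{The Matrix Iteration}

As in the \Freon{} algorithm, $G$ is normalized so that $\|G\|_2\le1$. Write
\[
\cG=(GG^\top)^{-a/b}G,\qquad \cG^\dagger=G^\top(GG^\top)^{a/b-1},
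\]
and, given steps $R_1,R_2,\dots$, set
\[
\widetilde R_t(X)=R_t(X\cG^\dagger)\,\cG,\qquad O_T=\widetilde R_T\circ\dots\circ\widetilde R_1 .
\]
Matrix functions act on the range of $G$. Optimality is meant in the minimax sense of \citet[Theorem~E.5]{source}, which in matrix terms is the worst-case relative error.

\begin{theorem}[Optimality and convergence]\label{thm:main}
Let $0<l\le1$, and let $G$ range over the matrices with singular values in $[l,1]$. There is a sequence $R_1,R_2,\ldots\in\fR$, independent of $G$, such that the following hold for every $T\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Among all compositions of $T$ steps that are admissible on $\{\sigma^{2a/b}:l\le\sigma\le1\}$, the composition $R_T\circ\dots\circ R_1$ minimizes $\sup_G\|(\cG-O_T(G))\cG^\dagger\|_2$.
\item With $C=2\max\{1,l^{1-2a/b}\}$,
\[
\|\cG-O_T(G)\|_2\le C\left(\frac{1-l^{|a|}}{1+l^{|a|}}\right)^{(n+d+1)^T}.
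\]
\end{enumerate}
In particular, if $|a/b|\le1$, then
\begin{equation}\label{eq:stated}
\|\cG-O_T(G)\|_2\le C\,(1-l^b)^{(n+d+1)^T}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:stated} is the rate stated by \citet{source}. Section~\ref{sec:range} discusses it for larger exponents.

\subsection{From Matrices to Intervals}

Let $I_0=[u,v]$ with $0<u<v$. The \emph{greedy sequence} is defined recursively: $R_t$ is an admissible step of least error on $I_{t-1}$, this error is $e_t$, and $I_t=[1-e_t,1+e_t]$.

\begin{theorem}[Scalar form]\label{thm:scalar}
A greedy sequence exists. For every $T\ge1$, the composition $R_T\circ\dots\circ R_1$ has error $e_T$ on $I_0$, no admissible composition of $T$ steps has smaller error, and
\[
e_T\le2\left(\frac{1-\tau}{1+\tau}\right)^{m^T},\qquad \tau=(u/v)^{b/2}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:scalar}]
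If $a=0$ or $l=1$, then $\cG=G$ and we take $R_t(x)=x$. Otherwise let $G=U\diag(\sigma_i)V^\top$ be a thin SVD. For $X=U\diag(x_i\sigma_i^{1-2a/b})V^\top$ we have $X\cG^\dagger=U\diag(x_i)U^\top$, so $\widetilde R_t$ replaces each $x_i$ by $R_t(x_i)$. The matrix $G$ itself has $x_i=\sigma_i^{2a/b}$. Hence, for any admissible $F=R_T\circ\dots\circ R_1$,
\[
\cG-O_T(G)=U\diag\big(1-F(\sigma_i^{2a/b})\big)U^\top\,\cG .
\]
The supremum in (i) is therefore the error of $F$ on the interval with endpoints $l^{2a/b}$ and $1$. Apply Theorem~\ref{thm:scalar} to this interval, for which $\tau=l^{|a|}$, and use $\|\cG\|_2\le C/2$. Finally, $|a|\le b$ gives $l^{|a|}\ge l^b$ and hence \eqref{eq:stated}.
\end{proof}

\paragraph{On greedy compositions:}
For polynomial approximation of the sign function, greedy optimality appears in \citet{lee} and \citet{amsel}. The greedy rational recursion for $b$th roots was studied by \citet{gawlik}, who proved that it converges with order $m$ and found the asymptotic error constant. \citet{gn} give non-asymptotic estimates for its lowest-order version.

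\subsection{Comparing a Step with a Polynomial}

The rate comes from the following lemma.

\begin{lemma}[Comparison]\label{lem:key}
Let $\omega(y)=\prod_{i=1}^m(1-y/y_i)$ with $y_1,\dots,y_m>0$. There is $S\in\fR$, admissible on $(0,\infty)$, such that $S(x)$ lies in the closed interval between $1$ and $(1-\omega(x^b))^{1/b}$ whenever $x>0$ and $|\omega(x^b)|<1$. In particular, for such $x$,
\[
S(x)>0\qquad\text{and}\qquad|1-S(x)^b|\le|\omega(x^b)|.
\]
\end{lemma}

\paragraph{On rational interpolation:}
The step $S$ is obtained by interpolating $y^{-1/b}$ at the points $y_i$. Constructing this interpolant from an orthogonal polynomial is a classical idea of Gonchar, and the extremal property behind \eqref{eq:cs} below is also known; see \citet[(2.3)--(2.4)]{bbl}. We derive both in a few lines. The step that we have not found elsewhere is the comparison with a one-point interpolant. It bounds $1-S^b$ with constant exactly $1$, so the estimate can be iterated without loss. When all $y_i=1$, the lemma is the real-variable Pad\'e inequality needed by \citet[Lemma~E.7]{source}. Pad\'e iterations were analysed in the complex plane, through hypergeometric functions, by \citet{kl} for $b=2$ and by \citet{gklz} for general $b$. On the correct starting interval, and for $a>0$, the Pad\'e inequality gives only the base $1-l^{2a}$, which is too weak for \eqref{eq:stated} once $a/b>1/2$.

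\section{Theoretical Observations}

The proof of Theorem~\ref{thm:main} does not use this section. The two propositions below relate it to the original statement and are proved in Appendix~\ref{app:obs}.

\subsection{The Range of Exponents}\label{sec:range}

\citet{source} state \eqref{eq:stated} for all rational $a/b$, and \Freon{} uses $0\le a/b\le1$. Some restriction on the exponent is necessary.

\begin{proposition}\label{prop:false}
Let $(a,b,n,d)=(5,2,1,0)$ and $l=1/9$. For every $T$ there is a matrix $G$ with singular values in $[l,1]$ such that every choice of steps gives
\[
\|\cG-O_T(G)\|_2\ge\tfrac12\,(121/122)^{2^T}.
\]
Since $1-l^b=80/81<121/122$, no constant $C$ makes \eqref{eq:stated} true for these parameters.
\end{proposition}

\begin{nb}
The base $1-l^b$ does hold for large exponents in two related settings. The first is the scalar problem on $[l,1]$ treated in the original proof, where Theorem~\ref{thm:scalar} has $\tau=l^{b/2}\ge l^b$. The second is the coupled iteration that \Freon{} runs in practice. For $a\ge1$ and $R_t(x)=x\,r_t(x^b)$, it reads
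\[
X_t=r_t(A_{t-1})^aX_{t-1},\qquad A_t=r_t(A_{t-1})^bA_{t-1},\qquad X_0=G,\quad A_0=GG^\top .
\]
By induction, $X_T=F((GG^\top)^{1/b})^a\,\cG$ with $F=R_T\circ\dots\circ R_1$. Take the greedy sequence on $[l^{2/b},1]$, for which $\tau=l\ge l^b$. Since $0<F<2$, we have $|1-F^a|\le2^a|1-F|$. Thus $X_T$ satisfies \eqref{eq:stated} with constant $2^aC$.
\end{nb}

\subsection{Denominators and Endpoints}

One could also read the positivity condition in the original class as positivity on the whole real line. That class is defined for even $b$, and by the next result it contains our minimizers. Theorem~\ref{thm:main} therefore holds under this reading too. The result also recovers the endpoint recursion used to compute the intervals $I_t$; compare \citet[Lemma~4.8]{gawlik}.

\begin{proposition}\label{prop:pos}
Let $b\ge2$, and let $R$ be an admissible step of least error $e$ on $[u,v]$, where $0<u<v$. Then $R(x)=xP(x^b)/Q(x^b)$ with all $d+1$ coefficients of $Q$ positive, and $R(u)=1-e$.
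\end{proposition}

\section{Conclusion}

Greedy composition is optimal because the class of steps is invariant under rescaling of input and output. It converges doubly exponentially because, in the variable $x^b$, each step can match a Chebyshev polynomial of degree $n+d+1$. Appendix~\ref{app:lim} records what the argument leaves open.

\appendix

\section{Limitations}\label{app:lim}

All statements concern exact arithmetic. As in the original theorem, optimality is among compositions of steps from $\fR$, and not among all rational functions of the same total degree. We do not claim that the base in Theorem~\ref{thm:main}(ii) is sharp, and we do not determine the largest exponent for which \eqref{eq:stated} holds.

\section{Methods Proofs}\label{app:proofs}

This appendix proves Theorem~\ref{thm:scalar} and Lemma~\ref{lem:key}.

\subsection{Existence}

We use the classical compactness argument. Let $I=[u,v]\subset(0,\infty)$, and let $e$ be the infimum of the errors of admissible steps on $I$. The step $2x/(u+v)$ shows that $e<1$, and it is exact if $u=v$. If $u<v$, take a minimizing sequence and scale the coefficient vector of each pair $(P_j,Q_j)$ to unit length. A subsequence converges to a pair $(P,Q)\ne(0,0)$ with
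\[
|Q(x^b)-xP(x^b)|\le e\,|Q(x^b)|\qquad(x\in I).
\]
Here $Q\neq0$, since otherwise $P=0$ as well. Cancel the common factors of $P$ and $Q$; the inequality persists by continuity. A zero of $Q(x^b)$ in $I$ would now also be a zero of $P(x^b)$, so there is none. Thus $e$ is attained. Since $e<1$, the next interval $[1-e,1+e]$ again lies in $(0,\infty)$, and the greedy sequence exists.\qed

\subsection{Optimality}\label{app:opt}

Since $R_t(I_{t-1})\subseteq I_t$, the greedy composition is admissible and has error at most $e_T<1$. Consider any admissible $S_T\circ\dots\circ S_1$ with error less than $1$, and let $J_t$ be the image of $I_0$ under its first $t$ factors. No $J_t$ contains $0$, because a step that is admissible at $0$ fixes $0$. We claim that
\[
c_tI_t\subseteq J_t\qquad\text{for some }c_t\ne0 .
\]
Take $c_0=1$. Given $c_{t-1}$, the set $S_t(c_{t-1}I_{t-1})$ is a compact subinterval of $J_t$. Write it as $c_t[1-\delta,1+\delta]$, where $c_t\neq0$ is its midpoint. The function $x\mapsto S_t(c_{t-1}x)/c_t$ is an admissible step with error $\delta$ on $I_{t-1}$. Hence $\delta\ge e_t$, which proves the claim.

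If $c_T\le1$, then $J_T$ contains $c_T(1-e_T)\le1-e_T$. If $c_T\ge1$, then it contains $c_T(1+e_T)\ge1+e_T$. In both cases the error is at least $e_T$.\qed

\subsection{Approximation Errors}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
If $b=1$, take $S=1-\omega$ when $d=0$ and $S(x)=x/x$ when $d\ge1$. Otherwise $\alpha=1/b$ lies in $(0,1)$. By rescaling $s$, a suitable positive multiple $d\mu$ of $s^{-\alpha}ds$ on $(0,\infty)$ satisfies
\begin{equation}\label{eq:mu}
\int\frac{d\mu(s)}{y+s}=y^{-\alpha}\qquad(y>0).
\end{equation}

\emph{Construction.} The measure $d\nu(s)=d\mu(s)/\omega(-s)$ is positive and has finite moments up to order $m-1\ge2d$. By Gram--Schmidt there is a polynomial $Q$ of degree $d$ such that $Q(-s)$ is orthogonal in $L^2(\nu)$ to all polynomials in $s$ of degree less than $d$. One of these is $(Q(y)-Q(-s))/(y+s)$. Thus, for $y>0$,
\[
Q(y)\int\frac{Q(-s)}{y+s}\,d\nu(s)=\int\frac{Q(-s)^2}{y+s}\,d\nu(s)>0 .
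\]
So $Q(y)\ne0$, and we may define
\[
h(y)=\int\frac{Q(-s)}{Q(y)}\,\frac{d\nu(s)}{y+s}=\int\frac{Q(-s)^2}{Q(y)^2}\,\frac{d\nu(s)}{y+s}.
\]
Cauchy--Schwarz gives $h(y)^2\le h(y)\int d\nu(s)/(y+s)$, that is,
\begin{equation}\label{eq:cs}
0<h(y)\le\int\frac{d\mu(s)}{(y+s)\,\omega(-s)} .
\end{equation}
Using \eqref{eq:mu} and the first formula for $h$, put
\[
P(y)=Q(y)\big(y^{-\alpha}-\omega(y)h(y)\big)=\int\frac{Q(y)\omega(-s)-\omega(y)Q(-s)}{y+s}\,d\nu(s).
\]
The integrand is a polynomial in $y$ and $s$, of degree less than $m$ in $s$, so $P$ is a polynomial. The second formula for $h$ gives $h(y)=O(y^{-2d-1})$ as $y\to\infty$. Hence $P(y)=O(y^d+y^{m-d-1})=O(y^n)$, and $\deg P\le n$. We obtain a step $S\in\fR$ with
\begin{equation}\label{eq:S}
S(x)=x\frac{P(y)}{Q(y)}=1-y^\alpha\omega(y)h(y),\qquad y=x^b .
\end{equation}

\emph{Comparison.} Fix $y>0$ with $|\omega(y)|<1$, and let $w=1-\omega(y)\in(0,2)$. Then $w\le\sum_iy/y_i$. This is clear if some $y/y_i$ exceeds $2$. Otherwise every factor of $\omega(y)$ has modulus at most $1$, and it follows by telescoping the product. With $z=y/w$ we therefore have
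\[
\omega(-s)\ge1+s\sum_i\frac1{y_i}\ge1+\frac sz\qquad(s>0),
\]
so \eqref{eq:cs} gives $0<h(y)\le H$, where $H=\int\frac{d\mu(s)}{(y+s)(1+s/z)}$. Since $\omega(y)=1-y/z$,
\[
\omega(y)H=\int\Big(\frac1{y+s}-\frac1{z+s}\Big)d\mu(s)=y^{-\alpha}-z^{-\alpha}.
\]
By \eqref{eq:S}, $S(x)$ lies between $1$ and $1-y^\alpha\omega(y)H=w^\alpha$.
\end{proof}

\begin{proof}[Proof of the bound in Theorem~\ref{thm:scalar}]
For $\theta>0$ let $K(\theta)=\{x>0:|1-x^b|\le1/\cosh\theta\}$. With $\mathcal T_m$ the Chebyshev polynomial of degree $m$, the polynomial
\[
\omega(y)=\frac{\mathcal T_m\big((1-y)\cosh\theta\big)}{\cosh m\theta}
\]
has $m$ positive roots and $\omega(0)=1$, and $|\omega(x^b)|\le1/\cosh m\theta$ on $K(\theta)$. By Lemma~\ref{lem:key}, some admissible step maps $K(\theta)$ into $K(m\theta)$.

The ratio of the endpoints of $K(\theta)$ is $\tanh(\theta/2)^{2/b}$. Choose $\theta$ with $\tanh(\theta/2)=\tau$, so that $K(\theta)$ is a positive multiple of $I_0$ and $e^{-\theta}=(1-\tau)/(1+\tau)$. Absorbing this multiple into the first step, we get an admissible composition $F$ of $T$ steps that maps $I_0$ into $K(m^T\theta)$. By optimality, and since $F>0$,
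\[
e_T\le\max_{I_0}|1-F|\le\max_{I_0}|1-F^b|\le\frac1{\cosh(m^T\theta)}\le2e^{-m^T\theta}.\qedhere
\]
\end{proof}

This completes the proofs of Theorems~\ref{thm:scalar} and~\ref{thm:main}.

\section{Proofs of the Observations}\label{app:obs}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
The steps are odd cubics, and the starting interval is $I_0=[243^{-2},1]$. We first show that every composition $F$ of $T$ steps has error at least $(121/122)^{2^T}$ on $I_0$. We may assume that the error is less than $1$. Then no intermediate image contains $0$, and by changing signs we may take all these images positive.

Let $S$ be an odd cubic that is positive on $[u,v]\subset(0,\infty)$, and let $z=\sqrt{(u^2+v^2)/2}\ge(u+v)/2$. Since $S(x)/x$ is affine in $x^2$,
\[
\max_{[u,v]}S\ge S(z)=\frac z2\Big(\frac{S(u)}u+\frac{S(v)}v\Big)\ge\frac{(u+v)^2}{4uv}\min_{[u,v]}S .
\]
Thus an endpoint ratio of at least $\coth^2\varphi$ becomes one of at least $\coth^22\varphi$. Starting from $\coth\varphi=243$, the ratio for $F(I_0)$ is at least $\kappa=\coth^2(2^T\varphi)$. The error is then at least
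\[
\frac{\kappa-1}{\kappa+1}=\frac1{\cosh(2^{T+1}\varphi)}\ge(e^{-2\varphi})^{2^T}=(121/122)^{2^T}.
\]
Polynomials of degree at most $3^T$ form a finite-dimensional space. Hence there is a finite grid in $I_0$ on which each of them attains at least half of its maximum modulus on $I_0$. Choose $G$ so that the numbers $\sigma_i^5$ form this grid. Then $\|\cG-O_T(G)\|_2=\max_i\sigma_i^{-4}|1-F(\sigma_i^5)|$, and $\sigma_i^{-4}\ge1$.
\end{proof}

A related lower bound for compositions of quintics, based on their total degree, is given by \citet[Theorem~1]{tc}.

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
We use Chebyshev's alternation theorem with a weight \citep[Chapter~II]{achieser}. Let $f$ and $g>0$ be continuous on a compact interval. Suppose that $P/Q\ne0$, in lowest terms with degrees $n-i$ and $d-j$, minimizes $\max|f-gP/Q|$ among fractions of type $(n,d)$. The theorem says that $f-gP/Q$ attains its maximum modulus with alternating signs at $n+d+2-\min(i,j)$ points.

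Apply this on $[u^b,v^b]$ with $f=1$ and $g(y)=y^{1/b}$. The polynomial $N(x)=Q(x^b)-xP(x^b)$ is nonzero because $b\ge2$, and it has at least $m-\min(i,j)$ zeros in $(u,v)$. It has at most $m+1-i-j$ terms, so by Descartes' rule it has at most $m-i-j$ positive zeros. Hence $i=j=0$, all positive zeros of $N$ lie in $(u,v)$, and its $m+1$ coefficients alternate strictly in sign. Its exponents begin $0,1,b,b+1,\dots,db,db+1$, so the coefficients of $Q$ share one sign, which we take to be positive.

The numerator of $R'$ is a nonzero polynomial of degree at most $m-1$ in $x^b$. So at most $m-1$ of the $m+1$ alternation points are interior, and $u$ is an alternation point. Since $1-R$ equals $1$ at $0$ and has no zero or pole in $[0,u]$, we get $1-R(u)=e$.
\end{proof}

\section{Random Spectra}

The separate convergence result for random spectra \citep[Theorem~2.5]{source} also has a short proof, which avoids the conditional Borel--Cantelli lemma. Let $f\ge f_{\min}$ have $L$-Lipschitz gradient with respect to a unitarily invariant norm $\|\cdot\|$. Write $G_k=\nabla f(X_k)=U_k\diag(\sigma_k)V_k^\top$, fix $\eta\in(0,2)$, and iterate
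\[
X_{k+1}=X_k-\frac\eta L\langle G_k,D_k\rangle D_k,\qquad D_k=U_k\diag\big(E_k/\|E_k\|\big)V_k^\top .
\]
The entries of the vectors $E_k$ are independent samples from one distribution on $(0,\infty)$, and the norm of a vector is that of the corresponding diagonal matrix. Since $\|D_k\|=1$, summing the descent inequality gives
\[
\sum_k\langle G_k,D_k\rangle^2\le B:=\frac{L(f(X_0)-f_{\min})}{\eta(1-\eta/2)} .
\]
By symmetry, all entries of $E_k/\|E_k\|$ have the same mean $\beta\in(0,\infty)$. The mean of $\langle G_k,D_k\rangle$ given the past is therefore $\beta\|\sigma_k\|_1$, and Jensen's inequality yields $\beta^2\,\E\sum_k\|\sigma_k\|_1^2\le B$. By equivalence of norms, $\sum_k\|G_k\|_*^2$ is almost surely finite, where $\|\cdot\|_*$ is the dual norm. Hence $\min_{k<K}\|G_k\|_*^2=O(1/K)$ almost surely.

\end{document}
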